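\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\inbox}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}

\title{Examples of slow convergence for adaptive regularization methods
fill a positive but exponentially small volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

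\begin{document}
\maketitle

\begin{abstract}
Adaptive regularization with models of degree $p\geq2$ finds an
$\epsilon$-approximate critical point of order $q\in\{1,2\}$ in
$\calO(k_\epsilon)$ evaluations, where
$k_\epsilon=\lceil\epsilon^{-(p+1)/(p+1-q)}\rceil$. For $p=2$, Toint
\cite{Toin24} showed that this bound is attained on a family of univariate
functions with finitely many free parameters. We determine the size of the
set of all functions attaining it, for every $p\geq 2$ and in every fixed
dimension. Its translation-invariant volume is $\exp(-\Theta(k_\epsilon))$:
the whole unit ball of the function space is covered by
$\exp(\calO(k_\epsilon))$ translates of this set, while a suitable random
function falls in any given translate with probability at most
$\exp(-\Omega(k_\epsilon))$. We also estimate the volume for smaller
iteration counts and characterize the rates that occur, for all small
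$\epsilon$ at once, on an open set of functions. Finally, we show that almost
every function requires only $\calO(\log\log(1/\epsilon))$ evaluations.
\end{abstract}

{\small
\textbf{Keywords:} evaluation complexity, adaptive regularization, nonconvex
optimization, metric entropy, prevalence.
}

\section{Introduction}

Adaptive regularization methods minimize a smooth nonconvex function by
repeatedly minimizing a Taylor model augmented by a power of the steplength.
They originate in the cubic regularization of Newton's method
\cite{Grie81,NestPoly06,CartGoulToin11} and were later extended to models of
any degree $p$ \cite{BirgGardMartSantToin17}; the book \cite{CartGoulToin22}
is the standard reference. For $p\geq2$ and $q\in\{1,2\}$, they reach an
$\epsilon$-approximate critical point of order $q$ in $\calO(k_\epsilon)$
evaluations, where
\begin{equation}\label{keps}
k_\epsilon=\lceil\epsilon^{-\tau}\rceil
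\quad\text{and}\quad
\tau=\frac{p+1}{p+1-q}.
\end{equation}
Functions attaining this bound were built in \cite{CartGoulToin10} for $p=2$
and $q=1$, in \cite{CarmDuchHindSidf20} for $q=1$, and in
\cite{CartGoulToin20,CartGoulToin22} in general. How numerous they are was
first examined by Toint \cite{Toin24}, for $p=2$ and one variable. He showed
that the interpolation data of the classical example has $\calO(k_\epsilon)$
parameters that may each vary in an interval. He concluded that slow functions
form a set of nonzero measure, which may shrink with $\epsilon$. That argument
specifies no measure on the function space and gives no estimate of size.
Moreover, the functions it produces are all piecewise quintic, and such
functions are negligible among those with Lipschitz Hessian (see
Section~\ref{context-s}).

The aim of this paper is to prove that the set of slow functions has positive
size in the full function space, and to compute that size. We use a
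translation-invariant notion of volume which does not depend on the choice of
a reference measure. Our main result (Theorem~\ref{main-th}) is that
\emph{the functions requiring $k_\epsilon$ iterations have volume
$\exp(-\Theta(k_\epsilon))$}, for all $p\geq2$, both values of $q$ and every
fixed dimension. More generally, those requiring $\epsilon^{-\tau'}$
iterations, with $0<\tau'\leq\tau$, have volume
$\exp(-\epsilon^{-\tau'+o(1)})$. We also show that slow convergence can
withstand arbitrary smooth perturbations of uniform size proportional to
$1/k_\epsilon$, and that this order is optimal.

Two other lines of work are related to ours. The first concerns a fixed
function as $\epsilon$ tends to zero. The complexity is then
$o(k_\epsilon)$ \cite{GratSimToin24}, and for $q=1$ this is tight along a
sequence of accuracies for wide classes of algorithms in infinite-dimensional
Hilbert space \cite{HindJian26}. The second is smoothed analysis
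\cite{SpieTeng04}. Cortild and Cartis \cite{CortCart26} apply it to cubic
regularization and other methods by adding a random convex quadratic to an
objective that is convex or otherwise structured. They bound expected
iteration counts, whereas we need exponential tail bounds without structural
assumptions.

Section~\ref{context-s} recalls the algorithm and defines the volume.
Section~\ref{exmpl-s} builds an example whose iterates resist perturbation
and deduces the lower bound, and Section~\ref{upper-s} proves the upper bound.
Functions that do not depend on $\epsilon$ are treated in
Section~\ref{fixed-s}, and the results are discussed in
Section~\ref{concl-s}.

\section{The context}\label{context-s}

We fix $n\geq1$, $p\geq2$ and $q\in\{1,2\}$, and consider the problem
\[
\min_{x\in\R^n}f(x)
\]
for $f$ in the Banach space $X$ of $p$ times continuously differentiable
functions such that
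\[
\|f\|_X=\max\Big[\,\|f\|_\infty,\;
\sup_{x\neq y}\frac{\|\nabla^pf(x)-\nabla^pf(y)\|}{\|x-y\|}\,\Big]<\infty .
\]
Here $\|\cdot\|$ is the Euclidean norm or the tensor norm it induces, and
$B(x,r)$ will denote a closed Euclidean ball. We set
$\calF_L=\{f\in X\mid\|f\|_X\leq L\}$ and write $T_{f,j}(x,s)$ for the Taylor
polynomial of degree $j$ of $f$ at $x$. For $f\in\calF_L$ and $0\leq j\leq p$,
\begin{equation}\label{taylor}
\|\nabla^jf(x+s)-\nabla_s^jT_{f,p}(x,s)\|\leq\frac{L}{(p+1-j)!}\|s\|^{p+1-j}.
\end{equation}
Since all norms on polynomials of degree at most $p$ are equivalent, the case
$j=0$ implies that, for some $C_{n,p}$ depending only on $n$ and $p$,
\begin{equation}\label{interp}
\|\nabla^jf(x)\|\leq C_{n,p}\,r^{-j}\Big(\sup_{B(x,r)}|f|+Lr^{p+1}\Big)
\qquad(r>0,\ 0\leq j\leq p).
\end{equation}

As in \cite{CartGoulToin22,Toin24}, criticality is measured by
$\phi_{f,j}(x)=f(x)-\min_{\|d\|\leq1}T_{f,j}(x,d)$. We call $x$
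\emph{$\epsilon$-critical} (of order $q$) if $\phi_{f,j}(x)\leq\epsilon/j$ for
$1\leq j\leq q$. If $\lambda^-(x)=\max[0,-\lambda_{\min}(\nabla^2f(x))]$, then
\begin{equation}\label{phis}
\phi_{f,1}(x)=\|\nabla f(x)\|
\quad\text{and}\quad
\tfrac12\lambda^-(x)\leq\phi_{f,2}(x)\leq\|\nabla f(x)\|+\tfrac12\lambda^-(x).
\end{equation}
The algorithm is the following. For $p=2$ it is the one studied in
\cite{Toin24}.

\inbox{
\textbf{Algorithm 2.1: {\sf AR$p$} with exact steps}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$, $\epsilon\in[0,1]$ and constants
$0<\sigma_{\min}\leq\sigma_0$, $0<\eta_1\leq\eta_2<1$ and
$0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$.
\item[Step 1: Termination.] Stop if $x_k$ is $\epsilon$-critical.
\item[Step 2: Step.] Find a global minimizer $s_k$ of
$m_k(s)=T_{f,p}(x_k,s)+\frac{\sigma_k}{(p+1)!}\|s\|^{p+1}$.
\item[Step 3: Acceptance.] Let
$\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-T_{f,p}(x_k,s_k)]$.
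If $\rho_k\geq\eta_1$, the iteration is \emph{successful} and
$x_{k+1}=x_k+s_k$. If not, $x_{k+1}=x_k$.
\item[Step 4: Update.] Choose
\[
\sigma_{k+1}\in
\begin{cases}
[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]&\text{if }\rho_k\geq\eta_2,\\
{}[\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\leq\rho_k<\eta_2,\\
{}[\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1,
\end{cases}
\]
increase $k$ by one and return to Step 1.
\end{description}}

We assume that, when $\rho_k\geq\eta_2$, the value $\sigma_{k+1}$ is a
prescribed function of $k$ and $\sigma_k$. This covers the constant parameter
of \cite{Toin24} as well as the usual rule
$\sigma_{k+1}=\max(\sigma_{\min},\gamma_1\sigma_k)$, and is only used to
construct examples. A \emph{run} is any sequence the algorithm can generate
with $\epsilon=0$, and $k(\epsilon)$ is the index of its first
$\epsilon$-critical iterate. With tolerance $\epsilon$, the algorithm thus
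performs $k(\epsilon)$ iterations and $k(\epsilon)+1$ evaluations of $f$.

Throughout, $c$ and $C$ denote positive constants that depend only on $n$,
$p$, $L$ and the constants of Step~0, and never on $\epsilon$. They may change
from line to line unless they carry an index. Given a run, we denote by
$y_0=x_0,y_1,y_2,\ldots$ the starting point and the points produced by the
successful iterations, and set $d_i=\|y_{i+1}-y_i\|$. The first three parts of
the next lemma are standard \cite{BirgGardMartSantToin17,CartGoulToin22}.

\begin{lemma}\label{run-l}
Every run on a function $f\in\calF_L$ has the following properties.
\begin{itemize}
\item[(a)] At least $ck-C$ of the first $k$ iterations are successful.
\item[(b)] $f(y_i)-f(y_{i+1})\geq c\,d_i^{p+1}>0$, and hence
$\sum_id_i^{p+1}\leq C$.
\item[(c)] $\|\nabla f(y_{i+1})\|\leq Cd_i^p$. If $y_{i+1}$ is not
$\epsilon$-critical, then $d_i\geq c\,s_\epsilon$, where
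$s_\epsilon=\epsilon^{1/(p+1-q)}$.
\item[(d)] $f(y_{i+1})\leq f(z)+C_0\big(\|z-y_{i+1}\|^{p+1}+d_i^{p+1}\big)$
for all $z\in\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $s_k\neq0$, since otherwise $x_k$ would be $0$-critical. As
$m_k(s_k)\leq m_k(0)$, the denominator of $\rho_k$ is at least
$\sigma_k\|s_k\|^{p+1}/(p+1)!$, which gives (b). With \eqref{taylor} it also
gives $|\rho_k-1|\leq L/\sigma_k$, so that
$\sigma_k\leq\sigma_{\max}=\max[\sigma_0,\gamma_3L/(1-\eta_2)]$. If $S$ of the
first $k$ iterations are successful, then
$\sigma_0\gamma_1^S\gamma_2^{k-S}\leq\sigma_k\leq\sigma_{\max}$, whence (a).

Let iteration $k$ lead from $y_i$ to $y_{i+1}$. The conditions
$\nabla m_k(s_k)=0$ and $\nabla^2m_k(s_k)\succeq0$, together with
\eqref{taylor}, give $\|\nabla f(y_{i+1})\|\leq Cd_i^p$ and
$\lambda^-(y_{i+1})\leq Cd_i^{p-1}$. Since $d_i\leq C$, \eqref{phis} yields
$\phi_{f,j}(y_{i+1})\leq Cd_i^{p+1-q}$ for $j\leq q$, and (c) follows. Finally,
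\[
f(y_{i+1})-Cd_i^{p+1}\leq m_k(s_k)\leq m_k(z-y_i)\leq f(z)+C\|z-y_i\|^{p+1},
\]
and $\|z-y_i\|\leq\|z-y_{i+1}\|+d_i$ gives (d).
\end{proof}

Since $1\leq k_\epsilon s_\epsilon^{p+1}\leq2$, parts (a)--(c) contain the
known bound $k(\epsilon)\leq Ck_\epsilon$. The sets we wish to measure are
\begin{align*}
\calS^=(\epsilon,N)&=\{f\in\calF_L\mid k(\epsilon)=N
\text{ for every run with }x_0=0\},\\
\calS^\geq(\epsilon,N)&=\{f\in\calF_L\mid k(\epsilon)\geq N
\text{ for some run with }\|x_0\|\leq L\}.
\end{align*}
The first is contained in the second. We will bound the first from below and
the second from above.

The space $X$ has no Lebesgue measure, but it has an accepted notion of null
set \cite{Chri72,HuntSaueYork92}. A set is \emph{shy} (or Haar null) if it is
contained in a Borel set all of whose translates are null for one compactly
supported Borel probability measure. Countable unions of shy sets are shy
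\cite{HuntSaueYork92}. To obtain a quantitative notion, we define the
\emph{volume} of $\calA\subseteq X$ by
\begin{equation}\label{voldef}
\vol(\calA)=\inf_\mu\,\sup_{g\in X}\,\mu(\calA-g),
\end{equation}
where $\mu$ ranges over all Borel probability measures on $\calF_1$ (outer
measure is used if $\calA$ is not Borel). This definition is modelled on
Matou\v{s}kov\'a's characterization of Haar null sets \cite{Mato98} and on
extremal densities in groups \cite{Bana13}. If $X$ were finite-dimensional,
with Lebesgue measure $|\cdot|$, Fubini's theorem would give
$|\calA|/|\calF_{L+1}|\leq\vol(\calA)\leq|\calA|/|\calF_1|$ for every Borel
set $\calA\subseteq\calF_L$, which explains the name.

Positive volume is a demanding property. Shy sets have volume zero, as one
sees by conditioning the witnessing measure on a ball of radius one and
translating it. Even a ball of $X$ of radius less than $\frac12$ has volume
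zero, since $\mu$ may be uniform on arbitrarily many well separated points. So
does the family of \cite{Toin24}, because each line
$\{g+\lambda\sin\mid\lambda\in\R\}$ contains at most countably many piecewise
polynomials.

\section{The example}\label{exmpl-s}

The classical examples prescribe $f$ and its derivatives at the iterates. A
general perturbation moves the iterates, and these displacements may accumulate
over $k_\epsilon$ steps. We therefore build a function on which each step
corrects the error left by the previous one. Writing
$u=(u_1,u')\in\R\times\R^{n-1}$, let
\[
P(u)=\frac1{p!}\Big(-\frac{u_1}2-\frac{u_1^2}4+\frac{\|u'\|^2}2
+\frac{u_1^{p+1}}{p+1}\Big),\qquad
D=\frac3{4\,p!},\qquad\zeta=\frac{(1-\eta_2)D}5 .
\]

\begin{lemma}\label{step-l}
There exist $\varrho\in(0,\frac18)$ and $\delta>0$, depending only on $n$, $p$
and $\eta_2$, with the following property. Let $\|u\|\leq\varrho$, let $F$
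satisfy $\|\nabla^j(F-P)(u)\|\leq\delta$ for $1\leq j\leq p$, and let $s$ be a
global minimizer of $T_{F,p}(u,s)+\|s\|^{p+1}/(p+1)!$. Then
\begin{gather}
\|u+s-e_1\|\leq\tfrac34\varrho,\qquad
|F(u)-T_{F,p}(u,s)-D|\leq\zeta,\qquad|P(u)|\leq\zeta,\label{step1}\\
\|\nabla F(u)\|\geq\frac1{4\,p!}\qquad\text{and}\qquad
\lambda_{\min}(\nabla^2F(u))\leq-\frac1{4\,p!}.\label{step2}
\end{gather}
\end{lemma}

\begin{proof}
Suppose first that $F=P$ and $u=0$. On the sphere $\|s\|=\lambda>0$ the model
is minimal only at $\lambda e_1$. Along this ray its derivative is
$(\lambda^p-\frac12(1+\lambda))/p!$, which is negative for $\lambda<1$ and
positive for $\lambda>1$. Thus $e_1$ is the unique global minimizer. Moreover
$P(0)=0$, $T_{P,p}(0,e_1)=-D$ and
$\|\nabla P(0)\|=-\lambda_{\min}(\nabla^2P(0))=1/(2\,p!)$.

For $F=P$ and general $u$, the model equals $P(u+s)+E(s)$, where
$E(s)=(\|s\|^{p+1}-s_1^{p+1})/(p+1)!$. The point $v=u+s$ therefore solves
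$\nabla P(v)+\nabla E(v-u)=0$. We have
\[
p!\,\nabla^2P(e_1)=\diag(p-\tfrac12,I)
\quad\text{and}\quad
p!\,\nabla^2E(e_1)=\diag(0,I).
\]
By the implicit function theorem, the equation has a locally unique smooth
solution $v=\Phi(u)$ with $\Phi(0)=e_1$ and
\[
\Phi'(0)=[\nabla^2P(e_1)+\nabla^2E(e_1)]^{-1}\nabla^2E(e_1)=\diag(0,\tfrac12I).
\]
When the Taylor coefficients converge, global minimizers of the models remain
bounded and their limit points minimize the limiting model. Hence, for small
$u$, the only global minimizer is $\Phi(u)-u$, and
$\|\Phi(u)-e_1\|\leq\frac23\|u\|$. We may thus fix $\varrho$ so that
\eqref{step1} and \eqref{step2} hold strictly for $F=P$ and all
$\|u\|\leq\varrho$. If no $\delta$ were suitable, a convergent subsequence of
counterexamples with $\delta\to0$ would contradict these strict inequalities.
\end{proof}

We set $\kappa=1+4\,p!/\sigma_{\min}$ and reduce $\delta$ if necessary so that
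\begin{equation}\label{deltasmall}
\delta\leq\zeta\quad\text{and}\quad\delta\,\sigma_{\min}\kappa^p\leq\tfrac14 .
\end{equation}
We now chain scaled copies of $P$. Let $N\leq\infty$, and let positive
steplengths $t_k$ be given for the integers $0\leq k\leq N$, with
\begin{equation}\label{tconds}
\tfrac34t_k\leq t_{k+1}\leq t_k,\qquad
\sum_{k<N}t_k^{p+1}\leq2\kappa^{p+1},\qquad
\sum_kt_k=\infty\ \text{ if }N=\infty .
\end{equation}
Let $\bar\sigma_k$ be the regularization parameters generated when
$\rho_k\geq\eta_2$ at every iteration. They are nonincreasing and lie in
$[\sigma_{\min},\sigma_0]$. Define
\[
z_k=\Big(\sum_{i<k}t_i\Big)e_1,\qquad w_k=\bar\sigma_kt_k^{p+1},\qquad
\bar f_k=-D\sum_{i<k}w_i .
\]
Choose a $C^\infty$ function $\chi$ equal to one on $B(0,\frac18)$ and to zero
outside $B(0,\frac14)$, and a $C^\infty$ function $\Theta$ equal to zero on
$(-\infty,\frac13]$ and to one on $[\frac23,\infty)$. Our example is
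\begin{equation}\label{fstar}
f_*(x)=\sum_{k<N}w_k\,\Pi\Big(\frac{x-z_k}{t_k}\Big),
\quad\text{where}\quad\Pi(u)=\chi(u)P(u)-D\,\Theta(u_1).
\end{equation}
The function $\Pi$ vanishes for $u_1\leq-\frac14$ and equals $-D$ for
$u_1\geq\frac23$. By \eqref{tconds}, the sum is locally finite and the
gradients of its terms are supported in disjoint slabs. Hence $f_*$ is
$C^\infty$ and
\[
\|f_*\|_X\leq L_*-2,\quad\text{where}\quad
L_*=2+2\kappa^{p+1}\sigma_0\|\Pi\|_X .
\]
The number $L_*$ depends only on $n$, $p$, $\sigma_{\min}$ and $\sigma_0$, and
\emph{we assume from now on that $L\geq L_*$}. On $B(z_k,t_k/8)$ we have
$f_*(x)=\bar f_k+w_kP((x-z_k)/t_k)$ if $k<N$, and $f_*(x)=\bar f_N$ if $k=N$.

Consider next any $f\in\calF_L$ such that
\begin{equation}\label{close}
|f-f_*|\leq\delta_0t_k^{p+1}\quad\text{on }B(z_k,t_k)\text{ for every }k,
\end{equation}
where $\delta_0=\theta^{p+1}$ and $\theta\in(0,\frac12]$ satisfies
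$C_{n,p}(1+2L)\theta\leq\delta\sigma_{\min}$. Applying \eqref{interp} to
$f-f_*\in\calF_{2L}$ with $r=\theta t_k$ gives
\begin{equation}\label{closeder}
\|\nabla^j(f-f_*)\|\leq\delta\sigma_{\min}t_k^{p+1-j}
\quad\text{on }B(z_k,t_k/8),\qquad0\leq j\leq p.
\end{equation}
We claim that every run on $f$ from $x_0=0$ satisfies
\begin{equation}\label{track}
\|x_k-z_k\|\leq\varrho t_k\quad\text{and}\quad\sigma_k=\bar\sigma_k
\qquad(0\leq k\leq N).
\end{equation}
This is clear for $k=0$. Assume it for some $k<N$, and set
$u_k=(x_k-z_k)/t_k$ and $F(u)=[f(z_k+t_ku)-\bar f_k]/w_k$. Then
\[
m_k(t_ks)=\bar f_k+w_k\Big[T_{F,p}(u_k,s)+\frac{\|s\|^{p+1}}{(p+1)!}\Big],
\]
and Lemma~\ref{step-l} applies at $u_k$ because of \eqref{closeder}. From
\eqref{step2} and \eqref{phis} we get
$q\,\phi_{f,q}(x_k)\geq\sigma_{\min}t_k^{p+1-q}/(4\,p!)$. The run therefore
continues and, by the choice of $\kappa$,
\begin{equation}\label{notcrit}
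x_k\text{ is not $\epsilon$-critical if }k<N\text{ and }t_k\geq\kappa s_\epsilon .
\end{equation}
From \eqref{step1},
$\|x_k+s_k-z_{k+1}\|\leq\frac34\varrho t_k\leq\varrho t_{k+1}$. The bound on
$|P|$ in \eqref{step1}, together with \eqref{closeder}, \eqref{deltasmall} and
$w_{k+1}\leq w_k$, then shows that $f(x_k)$ and $f(x_k+s_k)$ are within
$2\zeta w_k$ of $\bar f_k$ and $\bar f_{k+1}$, respectively. Consequently
\[
\rho_k\geq\frac{D-4\zeta}{D+\zeta}\geq1-\frac{5\zeta}D=\eta_2,
\]
and \eqref{track} holds for $k+1$.

Let us now fix $\epsilon\in(0,\frac14]$ and $1\leq N\leq k_\epsilon$, and take
$t_k=t=\kappa s_\epsilon$ for all $k$, which satisfies \eqref{tconds}. By
\eqref{notcrit}, no iterate before $x_N$ is $\epsilon$-critical. Since $f_*$ is
constant near $x_N$, \eqref{closeder} and \eqref{deltasmall} give
$\|\nabla^jf(x_N)\|\leq\epsilon/4$ for $1\leq j\leq q$, so $x_N$ is
$\epsilon$-critical by \eqref{phis}. With
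$\Omega=\bigcup_{k=0}^NB(z_k,t)$, we have shown that
\begin{equation}\label{ball}
\{f\in\calF_L\mid|f-f_*|\leq\delta_0t^{p+1}\text{ on }\Omega\}
\subseteq\calS^=(\epsilon,N).
\end{equation}

The condition in \eqref{ball} only involves function values on a compact tube.
We may therefore count the translates needed to cover $\calF_1$ by the entropy
argument of Kolmogorov and Tikhomirov \cite{KolmTikh59}. Let $r=\theta't$ for
a small constant $\theta'\leq1$. Cover each ball $B(z_k,t)$ by at most $C$
balls of radius $r$ centered in it, and list all the centers by increasing
$k$. This gives points $v_1,\ldots,v_m$ with $m\leq CN$ and
$\|v_{i+1}-v_i\|\leq3t$. The \emph{signature} of $f\in\calF_1$ is the array of
integers
\[
\big\lfloor r^{|\alpha|-p-1}\,\partial^\alpha f(v_i)\big\rfloor
\qquad(1\leq i\leq m,\ |\alpha|\leq p).
\]
By \eqref{taylor}, two functions with the same signature differ on $\Omega$ by
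at most $r^{p+1}$ times a constant depending only on $n$ and $p$. We fix
$\theta'$ so that this is at most $\delta_0t^{p+1}$. The derivatives of $f$ are
bounded by \eqref{interp}, so the entries at $v_1$ can be chosen in at most
$Ck_\epsilon^C$ ways. The entries at $v_i$ determine
$\partial^\alpha f(v_{i+1})$ to within $Ct^{p+1-|\alpha|}$, again by
\eqref{taylor}, and so leave at most $C$ choices for the entries at $v_{i+1}$.
If $N\geq\log k_\epsilon$, there are therefore at most $e^{CN}$ signatures.

The functions with a given signature form a Borel set. If $\tilde f$ is a
fixed member of it and $f$ is any other, then $f+(f_*-\tilde f)$ has norm at
most $L_*$ and belongs to the left-hand side of \eqref{ball}. Since any
probability measure on $\calF_1$ gives mass at least $e^{-CN}$ to one of these
Borel sets, and since $t^{p+1}\geq1/k_\epsilon$, we have proved the following.

\inbox{\begin{theorem}\label{lower-th}
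Let $L\geq L_*$, $\epsilon\in(0,\frac14]$ and let $N$ be an integer with
$\log k_\epsilon\leq N\leq k_\epsilon$.
\begin{itemize}
\item[(i)] There is a $C^\infty$ function $f_*\in\calF_{L-2}$ such that every
$f\in\calF_L$ with $\|f-f_*\|_\infty\leq\delta_0/k_\epsilon$ belongs to
$\calS^=(\epsilon,N)$.
\item[(ii)] $\calF_1$ is the union of at most $e^{CN}$ Borel sets, each
contained in a translate of $\calS^=(\epsilon,N)$. In particular,
$\vol(\calS^=(\epsilon,N))\geq e^{-CN}$.
\end{itemize}
\end{theorem}}

\section{The upper bound}\label{upper-s}

We now have to control all slow functions, including those whose iterates
follow a curved valley, wind through a small region or use steps of very
different lengths. The idea is that a step which is not much shorter than its
predecessor reveals two nearly tied approximate minimizers of $f$. A local
random tilt is likely to break such a tie, and a slow run needs many ties to
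survive at once.

\subsection{Breaking ties}

Let $A=1+2^{p+1}C_0$, with $C_0$ from Lemma~\ref{run-l}. All cubes have edges
parallel to the axes. If $Q$ is a cube of side $R$, then $Q^*$ is the closed
concentric cube of side $3R$. A point $x\in Q^*$ is \emph{$r$-minimal} for a
continuous function $F$ if
\begin{equation}\label{rmin}
F(x)<F(z)+A\big(\|z-x\|^{p+1}+r^{p+1}\big)\quad\text{for all }z\in Q^*.
\end{equation}
An \emph{$r$-tie} in $Q^*$ is a pair of $r$-minimal points whose distance lies
in $[r/2,r]$. Having an $r$-tie in $Q^*$ depends only on the restriction of
$F$ to $Q^*$, and is an open condition for uniform convergence.

The next lemma is a continuous relative of the isolation lemmas of discrete
smoothed analysis \cite{BeieVock06}. Its proof uses Minty's change of
variables \cite{Mint62}.

\begin{lemma}\label{tilt-l}
Let $Q$ have side $R$, let $G$ be continuous on $Q^*$, and let $0<r\leq R$ and
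$0<a\leq1$. If $v$ is uniformly distributed in $[-aR^p,aR^p]^n$, then
$G(x)-v^Tx$ has an $r$-tie in $Q^*$ with probability at most
$Ca^{-n}(r/R)^{p-1}$.
\end{lemma}

\begin{proof}
Replacing $G(x)$ by $G(rx)/r^{p+1}$, $v$ by $v/r^p$ and $R$ by $R/r$, we may
assume that $r=1\leq R$. Let $\Gamma$ be the set of pairs $(x,v)$ such that
$v\in[-aR^p,aR^p]^n$ and $x$ is $1$-minimal for $z\mapsto G(z)-v^Tz$. Adding
two instances of \eqref{rmin} shows that, for $(x,v)$ and $(x',v')$ in
$\Gamma$,
\begin{equation}\label{mono}
(v-v')^T(x-x')\geq-2A\big(\|x-x'\|^{p+1}+1\big).
\end{equation}
Set $\Lambda=4A(3\sqrt nR)^{p-1}$, $u=x+v/\Lambda$ and $u'=x'+v'/\Lambda$.
Since $\|x-x'\|\leq3\sqrt nR$, \eqref{mono} gives
$(u-u')^T(x-x')\geq\frac12\|x-x'\|^2-\frac12$, and therefore
\[
\|x-x'\|\leq2\|u-u'\|+1 .
\]
All the points $u$ lie in a cube of side $4R$, which we cover by at most
$(5R)^n$ closed unit cubes. When $u$ is confined to one such cube $U$, the
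point $x$ is confined to a set of diameter at most $3\sqrt n$, and
$v=\Lambda(u-x)$ to a set of diameter at most $4\sqrt n\Lambda$.

Let $V_{U,j}$ be the set of those $v$ for which there is a $1$-tie $(x,y)$
with $x+v/\Lambda\in U$ and $y_j-x_j\geq1/(2\sqrt n)$. It is measurable, being
the projection of a $\sigma$-compact set. After exchanging $x$ and $y$ if
necessary, every $v$ producing a tie lies in some $V_{U,j}$. Suppose that $v$
and $v'=v+\lambda e_j$, with $\lambda>0$, both lie in $V_{U,j}$, with ties
$(x,y)$ and $(x',y')$. Then $\|x'-y\|\leq4\sqrt n$, and \eqref{mono} applied to
$(x',v')$ and $(y,v)$ gives $\lambda(x'_j-y_j)\geq-C$. Hence there is a
constant $\lambda_0$ such that $\lambda\geq\lambda_0$ implies
\[
x'_j\geq y_j-\frac1{4\sqrt n}\geq x_j+\frac1{4\sqrt n}.
\]
As $x_j$ ranges over an interval of length at most $3\sqrt n$, a line parallel
to $e_j$ contains at most $12n+1$ points of $V_{U,j}$ at mutual distance
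$\lambda_0$ or more. It therefore meets $V_{U,j}$ in a set of length at most
$C$. By Fubini's theorem, $V_{U,j}$ has Lebesgue measure at most
$C\Lambda^{n-1}$. The required probability is thus at most
$n(5R)^nC\Lambda^{n-1}/(2aR^p)^n\leq Ca^{-n}R^{1-p}$.
\end{proof}

We next apply independent tilts in many places. A number is \emph{dyadic} if
it is an integer power of two. Given $W=[-2^l,2^l)^n$ with $l\geq0$ an
integer, the \emph{cells} are $W$ and the half-open cubes obtained from it by
repeated division into $2^n$ equal cubes. Let $\psi$ be a $C^\infty$ function
equal to one on $[-\frac32,\frac32]^n$ and supported in
$(-\frac52,\frac52)^n$. For dyadic $R\leq1$, define the random function
\[
h_R(x)=-R^p\sum_Q\psi\Big(\frac{x-o_Q}R\Big)\,\xi_Q^T(x-o_Q).
\]
The sum is over the cells $Q$ of side $R$, the point $o_Q$ is the center of
$Q$, and the $\xi_Q$ are independent and uniform in $[-1,1]^n$. At most $5^n$
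supports overlap at any point, so that, for some $C_1\geq1$ independent of $W$
and $R$,
\begin{equation}\label{hnorm}
\|h_R\|_X\leq C_1\quad\text{and}\quad\|h_R\|_\infty\leq C_1R^{p+1}.
\end{equation}

For $K\geq1$, we say that a cell $Q$ of side $R$ is \emph{$K$-tied} for $f$ if
$f$ has an $r$-tie in $Q^*$ for some dyadic $r\leq R/K$. Among any $m$ cells
of side $R$, we can select $\lceil m/5^n\rceil$ whose centers are congruent
modulo $5R$ in each coordinate. Condition on the $\xi_Q$ of all unselected
cells. For each selected $Q$, the restriction of $g+ah_R$ to $Q^*$ is then a
fixed function minus $aR^p\xi_Q^T(x-o_Q)$, and these restrictions are
independent. Summing Lemma~\ref{tilt-l} over $r$ and using $p\geq2$, we obtain
for all $g\in X$ and $a\in(0,1]$ that
\begin{equation}\label{product}
\Prob[\,m\text{ given cells of side $R$ are all $K$-tied for }g+ah_R\,]
\leq\Big(\frac{C_2}{a^nK}\Big)^{\lceil m/5^n\rceil}.
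\end{equation}

The cells visited by the algorithm depend on the tilts, so we need a union
bound. A family $\calQ$ of cells of equal side is called
\emph{$\omega$-clustered} if at most $\omega|\calQ|$ cells (of any side)
contain a member of $\calQ$.

\begin{lemma}\label{cluster-l}
Let $\omega,m\geq1$, $a\in(0,1]$ and $K\geq a^{-n}e^{C_3\omega}$, where $C_3$
is a large enough constant. For any $g\in X$ and dyadic $R\leq1$, the
probability that $g+ah_R$ has an $\omega$-clustered family of at least $m$
$K$-tied cells of side $R$ is at most $e^{-m}$.
\end{lemma}

\begin{proof}
The cells containing a member of the family form a tree rooted at $W$, which
determines the family. The tree is encoded by listing, in breadth-first order,
which of the $2^n$ children of each vertex are present. Hence there are at most
$2^{2^n\omega j}$ such families with $j$ members. For $C_3$ large,
\eqref{product} bounds the probability by
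$\sum_{j\geq m}e^{-2j}\leq e^{-m}$.
\end{proof}

\subsection{Slow runs produce clustered ties}

Consider a run on $f\in\calF_L$ with $\|x_0\|\leq L$. We call the index
$i\geq1$ \emph{slow} if $d_i>\frac12d_{i-1}$, and let $r_i$ be the dyadic
number such that $\frac12r_i<d_i\leq r_i$. Three facts will be needed.

First, if $i$ is slow, then $d_{i-1}<2r_i$. By Lemma~\ref{run-l}(d), both
$y_i$ and $y_{i+1}$ satisfy the inequality in \eqref{rmin} with $F=f$ and
$r=r_i$, for all $z\in\R^n$. Thus
\begin{equation}\label{fact1}
\text{if $i$ is slow, every cell of side $R\geq Kr_i$ containing $y_i$ is
$K$-tied for $f$.}
\end{equation}

Second, let $i_1<\cdots<i_m$ be slow indices with $r_i=r$ whose points $y_i$
lie in one cube of side $r$. The same inequality and Lemma~\ref{run-l}(b) give
\[
(m-1)\,c\,(r/2)^{p+1}\leq f(y_{i_1})-f(y_{i_m})
\leq A\big(n^{(p+1)/2}+1\big)r^{p+1},
\]
so that
\begin{equation}\label{fact2}
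\text{a cube of side $r$ contains $y_i$ for at most $C$ slow indices with
$r_i=r$.}
\end{equation}

Third, suppose that there are at least $M\geq1$ slow indices. Let $I$ be the
set of the first $M$ of them, and set $\bar s=M^{-1/(p+1)}$. Steps at other
indices $i\geq1$ are at most half as long as their predecessors. H\"older's
inequality and Lemma~\ref{run-l}(b) therefore give
\begin{equation}\label{fact3}
\|x_0\|+\sum_{i\leq\max I}d_i\leq L+2d_0+2\sum_{i\in I}d_i\leq C_4M\bar s,
\end{equation}
with $C_4\geq1$. We take for $W$ the cube $W_M=[-2^l,2^l)^n$ with
$C_4M\bar s<2^l\leq2C_4M\bar s$. It does not depend on $f$ or on the run, and
contains $y_i$ for all $i\in I$.

For $J\geq4$, let $\calE(M,J)$ be the set of $f\in\calF_L$ having such a run
with $d_i\geq2^{-J}\bar s$ for all $i\in I$.

\begin{lemma}\label{key-l}
Fix $b\in(0,1]$ and allow constants to depend on $b$. There is a constant $C_5$
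with the following property. If $J\geq4$, $H=e^{C_5\sqrt J}$ and $M\geq H$,
then there exist an open set $\calG\supseteq\calE(M,J)$ in $X$ and a random
function $h$, with values in a compact subset of $\calF_b$, such that
$\|h\|_\infty\leq H/M$ and
\[
\Prob[\,g+h\in\calG\,]\leq e^{-M/H}\quad\text{for all }g\in X.
\]
\end{lemma}

\begin{proof}
Let $K\geq1$ be a dyadic number to be chosen below, and set
$\beta=1/\sqrt J\leq\frac12$ and $Z=C_6J\,2^{\sqrt J}K^n$, where $C_6\geq1$ is
a large constant independent of $K$. Let $\calR$ be the set of dyadic numbers
in $[2^{-J}\bar s,Z^2\bar s]$, and assume for now that $Z^2\bar s\leq1$. Define
$\calG$ as the set of $f\in X$ which, for some $R\in\calR$, have a
$2\sqrt J$-clustered family of at least $M/Z^2$ $K$-tied cells of side $R$.
This set is open.

We first show that $\calE(M,J)\subseteq\calG$. Take $f\in\calE(M,J)$ and a
corresponding run. By Lemma~\ref{run-l}(b), at least half of the indices in $I$
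have $d_i\leq C\bar s$. Some dyadic $r\in[2^{-J}\bar s,C\bar s]$ therefore
equals $r_i$ for at least $cM/J$ indices $i\in I$. For $C_6$ large,
$Kr\leq Z\bar s\leq1$. Let $\calQ(R)$ be the family of cells of side $R$ that
contain some $y_i$ with $i\in I$ and $r_i=r$. When $R\geq Kr$, these cells are
$K$-tied by \eqref{fact1}. Moreover,
\begin{equation}\label{counts}
|\calQ(Kr)|\geq\frac{cM}{JK^n}
\quad\text{and}\quad
|\calQ(R)|\leq\frac{CM\bar s}R .
\end{equation}
The first bound follows from \eqref{fact2}. The second follows from
\eqref{fact3}, because a path of length $\ell$ meets at most $C(1+\ell/R)$
cells of side $R$, and no cell has side above $4C_4M\bar s$.

Choose $R$ to maximize $R^\beta|\calQ(R)|$ among all cell sides $R\geq Kr$. The
number of cells containing a member of $\calQ(R)$ is then
\[
\sum_{j\geq0}|\calQ(2^jR)|\leq\frac{|\calQ(R)|}{1-2^{-\beta}}
\leq2\sqrt J\,|\calQ(R)|,
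\]
so $\calQ(R)$ is $2\sqrt J$-clustered. Let $\lambda=R/\bar s$. Maximality,
\eqref{counts} and $(Kr/\bar s)^\beta\geq2^{-\sqrt J}$ give
\[
\frac{cM}{J\,2^{\sqrt J}K^n}\leq\lambda^\beta|\calQ(R)|\leq CM\lambda^{\beta-1}.
\]
For $C_6$ large, this implies that $\lambda^{1-\beta}\leq Z$ and
$\lambda^\beta|\calQ(R)|\geq M/Z$. Since $\beta\leq\frac12$, we deduce that
$\lambda\leq Z^2$, $\lambda^\beta\leq Z$ and $|\calQ(R)|\geq M/Z^2$. Thus
$R\in\calR$ and $f\in\calG$.

We now define $h$. Let $\nu=|\calR|$, which is at most $C(J+\log K)$ with $C$
independent of $K$. Set $a=b/(C_1\nu)$ and $h=a\sum_{R\in\calR}h_R$, the $h_R$
being independent. By \eqref{hnorm}, $h$ takes its values in a compact subset
of $\calF_b$, and $\|h\|_\infty\leq Z^{2(p+1)}/M$. Choose
$K=2^{\lceil C_7\sqrt J\rceil}$. Then $\nu\leq C(1+C_7)J$, so a large enough
$C_7$ ensures that
\[
K\geq(C_1\nu/b)^n\,e^{2C_3\sqrt J}\quad\text{for all }J\geq4.
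\]
With $C_7$ fixed, $Z\leq e^{C\sqrt J}$, and we may choose $C_5$ so that
$H\geq\max[Z^{2(p+1)},\,2Z^2(1+\log\nu)]$. For $M\geq H$, this justifies the
assumption $Z^2\bar s\leq1$ and gives $\|h\|_\infty\leq H/M$. Finally, we apply
Lemma~\ref{cluster-l} to each $R\in\calR$, conditionally on the other terms of
$h$, and obtain
\[
\Prob[\,g+h\in\calG\,]\leq\nu\,e^{-M/Z^2}\leq e^{-M/(2Z^2)}\leq e^{-M/H}.
\qedhere
\]
\end{proof}

It remains to pass from slow indices to iterations. Let
$1\leq N\leq k_\epsilon$ and $\varLambda_N=1+\log(k_\epsilon/N)$, and suppose
that $N\geq e^{C_8\sqrt{\varLambda_N}}$ for a large constant $C_8$. Take a run
with $\|x_0\|\leq L$ and $k(\epsilon)\geq N$. By Lemma~\ref{run-l}(a), the
number $N'$ of successful iterations among the first $N-1$ is at least $cN$.
None of them produces an $\epsilon$-critical point. By parts (c) and (b) of
that lemma,
\[
d_i\geq c\,k_\epsilon^{-1/(p+1)}\ \text{ for all }i<N',
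\qquad
d_i\leq CN^{-1/(p+1)}\ \text{ for at least half of these }i.
\]
Cut $\{0,\ldots,N'-1\}$ into blocks just before each slow index. Within a
block, $d_i$ is at least halved from one index to the next, so at most
$C\varLambda_N$ indices per block satisfy both inequalities. There are
consequently at least $cN/\varLambda_N$ blocks. For $C_8$ large and a suitable
constant $c_1$, there are then at least
$M=\lceil c_1N/\varLambda_N\rceil$ slow indices below $N'$. They satisfy
\[
d_i/\bar s\geq c\,(M/k_\epsilon)^{1/(p+1)}\geq2^{-J}
\quad\text{with }J=C\varLambda_N\geq4 .
\]
Hence $\calS^\geq(\epsilon,N)\subseteq\calE(M,J)$. Increasing $C_8$ if
necessary, we also have
$Me^{-C_5\sqrt J}\geq Ne^{-C_8\sqrt{\varLambda_N}}\geq1$. Lemma~\ref{key-l}
with $b=1$ now provides a random $h\in\calF_1$ such that, in outer probability,
\begin{equation}\label{tail}
\Prob[\,g+h\in\calS^\geq(\epsilon,N)\,]
\leq\exp\big(-Ne^{-C_8\sqrt{\varLambda_N}}\big)
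\quad\text{for all }g\in X.
\end{equation}
If $N=k_\epsilon$, then $\varLambda_N=1$ and
$\|h\|_\infty\leq C/k_\epsilon$. As the probability in \eqref{tail} is less
than one, some value of $h$ takes $g$ outside
$\calS^\geq(\epsilon,k_\epsilon)$. Combining these observations with
Theorem~\ref{lower-th} gives our main result, in which the upper bound is
trivial when $N<e^{C_8\sqrt{\varLambda_N}}$.

\inbox{\begin{theorem}\label{main-th}
Let $n\geq1$, $p\geq2$, $q\in\{1,2\}$ and $L\geq L_*$. There is a constant $C$
such that, for all $\epsilon\in(0,\frac14]$ and all integers $N$ with
$\log k_\epsilon\leq N\leq k_\epsilon$,
\[
e^{-CN}\leq\vol\big(\calS^=(\epsilon,N)\big)
\leq\vol\big(\calS^\geq(\epsilon,N)\big)
\leq\exp\Big(1-Ne^{-C\sqrt{1+\log(k_\epsilon/N)}}\Big).
\]
In particular, as $\epsilon\to0$, both volumes are
\begin{itemize}
\item $\exp\big(-\Theta(\epsilon^{-(p+1)/(p+1-q)})\big)$ if $N=k_\epsilon$,
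\item $\exp\big(-\epsilon^{-\tau'+o(1)}\big)$ if
$N=\lceil\epsilon^{-\tau'}\rceil$ with $0<\tau'\leq\tau$.
\end{itemize}
Moreover, the radius in Theorem~\ref{lower-th}(i) is of optimal order when
$N=k_\epsilon$: for small $\epsilon$, every $g\in\calF_{L-1}$ is within uniform
distance $C/k_\epsilon$ of a function in
$\calF_L\setminus\calS^\geq(\epsilon,k_\epsilon)$.
\end{theorem}}

\section{Functions independent of the accuracy}\label{fixed-s}

The examples of \cite{Toin24} and of Theorem~\ref{lower-th} change with
$\epsilon$. A single function with decreasing steps, as in
\cite{CartGoulToin10,GratSimToin24}, can instead be slow for all small
$\epsilon$. Our construction makes this behaviour stable, for every rate at
which it is possible at all.

Let $\Psi:(0,1]\to[0,\infty)$ be nonincreasing, and suppose that
\begin{equation}\label{integral}
\int_0^1\Psi(\epsilon)\,\epsilon^{\tau-1}\,d\epsilon<\infty .
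\end{equation}
Given $\epsilon_0\leq1$, let $\epsilon_j=(3/4)^{j(p+1-q)}\epsilon_0$ and
$\bar t_j=\kappa s_{\epsilon_j}$, so that $\bar t_{j+1}=\frac34\bar t_j$. Form
the sequence $\{t_k\}$ by repeating each $\bar t_j$ exactly
$N_j=\lceil\Psi(\epsilon_{j+1})+1/\bar t_j\rceil$ times. Then
$\sum_kt_k=\infty$. Since $\Psi\geq\Psi(\epsilon_{j+1})$ on
$[\epsilon_{j+2},\epsilon_{j+1}]$, we also have
\[
\sum_kt_k^{p+1}
\leq\sum_j\Big(\kappa^{p+1}\Psi(\epsilon_{j+1})\epsilon_j^\tau
+\bar t_j^{\,p}+\bar t_j^{\,p+1}\Big)
\leq C\int_0^{\epsilon_0}\Psi(\epsilon)\epsilon^{\tau-1}d\epsilon
+Cs_{\epsilon_0}^p .
\]
Thus \eqref{tconds} holds with $N=\infty$ when $\epsilon_0$ is small. The balls
$B(z_k,t_k)$ form a locally finite family, so there is a continuous function
$\vartheta>0$ such that $|f-f_*|<\vartheta$ implies \eqref{close}. For such
$f\in\calF_L$ and $\epsilon\in(\epsilon_{j+1},\epsilon_j]$, \eqref{notcrit}
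gives $k(\epsilon)\geq N_j\geq\Psi(\epsilon)$.

Conversely, Lemma~\ref{run-l}(a) and (c) show that every run satisfies
$k(\epsilon)\leq C\big(1+|\{i\mid d_i^{p+1}\geq c\,\epsilon^\tau\}|\big)$.
Hence
$\int_0^1k(\epsilon)\epsilon^{\tau-1}d\epsilon\leq C+C\sum_id_i^{p+1}<\infty$.
We have proved the following.

\inbox{\begin{theorem}\label{open-th}
Let $L\geq L_*$ and let $\Psi:(0,1]\to[0,\infty)$ be nonincreasing. If
\eqref{integral} holds, there exist $f_*\in\calF_{L-2}$, a continuous
$\vartheta:\R^n\to(0,\infty)$ and $\epsilon_0>0$ such that, for every
$f\in\calF_L$ with $|f-f_*|<\vartheta$, every run from $x_0=0$ satisfies
\[
k(\epsilon)\geq\Psi(\epsilon)\quad\text{for all }\epsilon\in(0,\epsilon_0].
\]
If \eqref{integral} fails, no run on any function of $X$ satisfies this
inequality for all small $\epsilon$.
\end{theorem}}

For instance, the rate $\epsilon^{-\tau}/(2+\log(1/\epsilon))^2$ occurs on a
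nonempty subset of $\calF_L$ that is open for the fine (Whitney) $C^0$
topology. One might expect such a set to have positive volume too. We now show
that it is shy. Sard's theorem alone does not suffice for this, because level
sets are not assumed bounded and the iterates may escape to infinity, as they
do in our example.

For an integer $L$, let $\calN_L$ be the set of $f\in\calF_L$ having a run with
$\|x_0\|\leq L$ and infinitely many slow indices. Fix $j\geq1$ and $b=2^{-j}$.
Let $M$ be large, and let $\calG'$ be the open set of functions for which some
unit cell of $W_M$ is $M^{n+1}$-tied. There are at most $CM^n$ unit cells, so
\eqref{product} with $m=1$ gives
\[
\Prob[\,g+(b/C_1)h_1\in\calG'\,]\leq C/M\quad\text{for all }g\in X,
\]
where $C$ may depend on $b$. If $f\in\calN_L\setminus\calG'$, then
\eqref{fact1} shows that $r_i>M^{-n-1}$ for the first $M$ slow indices. Hence
$f\in\calE(M,J)$ with $J=4+(n+1)\log_2M$. For large $M$ we have
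$e^{C_5\sqrt J}\leq\sqrt M$, and Lemma~\ref{key-l} provides $\calG$ and $h$.
Let $\calG_j=\calG\cup\calG'$, and let $h^{(j)}\in\calF_{2b}$ be the sum of $h$
and an independent copy of $(b/C_1)h_1$. Then $\calG_j$ is open, contains
$\calN_L$, and, for $M$ large enough,
\[
\Prob[\,g+h^{(j)}\in\calG_j\,]\leq C/M+e^{-\sqrt M}\leq2^{-j}
\quad\text{for all }g\in X.
\]
Take the $h^{(j)}$ independent. The series $\sum_jh^{(j)}$ converges in $X$,
and its sum takes its values in a compact set. Conditioning on all terms but
the $j$-th, we see that the sum lies in any given translate of $\calG_j$ with
probability at most $2^{-j}$. Therefore $\bigcap_j\calG_j$ is shy, and so is
$\calN_L$.

The functions with a degenerate critical point in a given closed unit cube form
a closed subset of $X$. This set is also shy. Indeed, consider a random
perturbation equal to $-\xi^Tx$ near the cube, with $\xi$ uniform in
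$[-1,1]^n$. Added to $g$, it has such a point only if $\xi$ is a critical value
of the $C^1$ map $\nabla g:\R^n\to\R^n$, and these values form a Lebesgue null
set by Sard's theorem \cite{Sard42}.

Outside a countable union of shy sets, then, all critical points of $f$ are
nondegenerate and every run has finitely many slow indices. An infinite run has
infinitely many successful iterations by Lemma~\ref{run-l}(a), and eventually
$d_{i+1}\leq\frac12d_i$. Hence $y_i$ converges to a point $x_*$, which is
critical by Lemma~\ref{run-l}(c). By nondegeneracy,
$\|y-x_*\|\leq C_f\|\nabla f(y)\|$ near $x_*$, for some $C_f$ depending on $f$
and $x_*$. For large $i$, it follows that
\[
d_{i+1}\leq\|y_{i+1}-x_*\|+\|y_{i+2}-x_*\|
\leq CC_f\,(d_i^p+d_{i+1}^p)\leq2CC_f\,d_i^p .
\]
The steps thus decrease doubly exponentially, and Lemma~\ref{run-l}(a) and (c)
give our last result.

\inbox{\begin{theorem}\label{shy-th}
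For all $f$ outside a shy subset of $X$, every run, from any starting point,
terminates or converges, and satisfies
$k(\epsilon)=\calO(\log\log(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}}

\section{Discussion}\label{concl-s}

The setting of \cite{Toin24} is the case $n=1$, $p=2$, $\sigma_k=2$ and
$N=k_\epsilon$. There, Theorem~\ref{main-th} shows that the functions on which
{\sf AR2} takes exactly $k_\epsilon$ iterations have volume
$\exp(-\Theta(\epsilon^{-3/2}))$ for $q=1$ and
$\exp(-\Theta(\epsilon^{-3}))$ for $q=2$. The conclusion that this set has
nonzero measure thus holds in a strong form: \emph{every} Borel probability
measure on the unit ball gives mass at least $e^{-Ck_\epsilon}$ to one of its
translates. The shrinking envisaged in \cite{Toin24} does occur, at the rate of
a constant factor per iteration.

Theorems~\ref{open-th} and~\ref{shy-th} describe what remains in the limit.
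Permanent slowness survives perturbations that decay fast enough at infinity,
but almost surely not a suitable random perturbation. The constant implicit in
Theorem~\ref{shy-th} depends on the function and on the run, so that theorem is
compatible with positive volume for each fixed $\epsilon$.

Some questions are left open. Our constants depend on the dimension, and we
have not tried to optimize them. When $N$ is much smaller than $k_\epsilon$,
the exponents in the two bounds of Theorem~\ref{main-th} differ by a factor
$\exp(\calO(\sqrt{\log(k_\epsilon/N)}))$, and we do not know how much of it is
necessary. Finally, Lemma~\ref{run-l}(d) relies on global minimization of the
model, so that the upper bound does not cover variants of the algorithm using
local or inexact steps.

\end{document}
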